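# Volatility Persistence and the Limits of Robust Alpha Testing in Conditional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial-sign tests of alpha gain power over least squares by discounting volatile dates. We determine how much of this gain any test can keep when alphas vary over time and volatility persists. The model has $N$ assets, $T$ dates, Hölder coefficients of order $r>3/2$ and bounded i.i.d. factors. The errors are standard normal vectors multiplied by an unobserved volatility $v$ of known law, redrawn every $\ell$ dates. We assume $T^{1/2}\le N\le T^2$, $T^{1/2}\ll\ell\ll T$ and $e=Ev^2\,Ev^{-2}<\infty$. Against dense alternatives we find the exact limiting maximin power. As $\ell$ grows, the best efficiency relative to least squares is first $e$, then $\sqrt{2e-1}$, and finally $1$. Up to logarithmic factors, the transitions occur at $\ell=(T^{4r+1}/N)^{1/(4r+3)}$ and $\ell=T^{2r/(2r+1)}$. Against sparse alternatives we find the sharp detection constant, which changes only at the second transition. We also show that the spatial-median test of Zhao and Wang (2026) rejects a true null with probability tending to one when volatility spells are long relative to the knot spacing. This last result assumes volatility bounded above and below, $N\ge T$, at most $T^{1/2}$ basis functions, and a factor Sharpe ratio of at most one.

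*Keywords:* Alpha test, Conditional factor model, High dimension, Maximin power, Spatial sign, Volatility clustering

## 1 Introduction

A conditional factor model is commonly assessed by testing whether the time averages of its alphas vanish. For large cross-sections, Ma et al. (2020) gave a sum-type test and Ma, Feng and Wang (2023) a max-type test, both based on least squares. Zhao (2023) and Zhao and Wang (2026) developed spatial-sign versions and reported power gains under heavy tails. Their errors contain a scalar volatility shared by all assets, and the gains come from giving less weight to dates on which it is large.

Heavy tails in returns are accompanied by volatility clustering (Cont, 2001). If alpha is constant, calm dates identify it however they are arranged. If alpha varies, the hypothesis concerns its average over all dates, including long turbulent spells. A test that discounts such a spell must interpolate alpha across it. We ask how far robust tests can be improved in the face of this conflict.

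We work in a benchmark model with spherical, conditionally normal errors, whose volatility $v$ is redrawn every $\ell$ dates. Changing $\ell$ leaves the marginal error distribution unchanged. Under Conditions (C1)–(C4) below, we obtain the following results.

First, we find the limiting maximin power against dense alternatives in three phases. With $e=Ev^2Ev^{-2}$, the best efficiency relative to least squares is $e$, $\sqrt{2e-1}$ or $1$, according to the length of the spells. The middle phase begins earlier when there are more assets. Its optimal statistic is built on the inner product of a weighted and an unweighted estimator.

Second, we find the sharp detection constant against sparse alternatives. The full gain $e$ survives the middle phase and disappears in the last. Thus, for sufficiently persistent volatility, no test improves on least squares in either problem.

Third, under the conditions of Theorem 3, we show that the test of Zhao and Wang (2026) can have size tending to one. This happens even at spell lengths for which a valid test attains the full sparse gain.

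The lower bounds hold for all tests, including those that observe the volatility path. The matching tests use $\ell$, $r$, the laws of $v$ and of the factors, and the spherical shape of the errors. They establish sharpness, and we do not claim that they are adaptive.

Section 2 presents the model, the tests and the power envelopes. Section 3 treats the spatial-median test, and Section 4 concludes. Proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the maximum norm. For a symmetric matrix $M$, its projection onto the positive semidefinite cone is $M_+$. The normal distribution function is $\Phi$, and $z_\gamma=\Phi^{-1}(1-\gamma)$ for a fixed $\gamma\in(0,1)$. We write $a\ll b$ if $a/b\to0$. Positive constants $c,C$ may change from line to line.

## 2 Methodology

Let $T=n\ell$ and divide the dates into $n$ consecutive spells of length $\ell$. Date $t$ lies in spell $k(t)=\lceil t/\ell\rceil$. We observe factors $f_t\in\mathbb R^p$ and returns

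$$
Y_{it}=\alpha_i(t/T)+\beta_i(t/T)^\top f_t+v_{k(t)}W_{it},\qquad i\le N,\ t\le T. \tag{1}
$$

Here $W_{it}$ is standard normal and $v_1,\dots,v_n$ are unobserved copies of $v>0$. The null hypothesis is $\delta=0$, where $\delta_i=T^{-1}\sum_t\alpha_i(t/T)$. The coefficient functions have smoothness $r$, and $q=\lceil r\rceil-1$. Put

$$
A=Ev^2,\qquad H=1/Ev^{-2},\qquad b=(Ef_tf_t^\top)^{-1}Ef_t,\qquad \omega=1-b^\top Ef_t .
$$

Then $\omega=1/(1+\mathrm{SR}^2)$, where SR is the maximal per-period Sharpe ratio of the factors. Persistence enters through

$$
\kappa=\ell^{2r+1}/T^{2r}=\ell\,n^{-2r}.
$$

A smooth alpha can hide a bump of height $n^{-r}$ inside one spell, while the standard error of a spell mean is of order $\ell^{-1/2}$. The quantity $\kappa$ is the square of their ratio.

### 2.1 Test procedure

Proposition 2.1 below uses short-window regressions, as in Lewellen and Nagel (2006), to reduce the data to the following experiment. We observe $v_1,\dots,v_n$ and the $n\times N$ matrix

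$$
X=a+\operatorname{diag}(v_k)Z,\qquad a_{ki}=(\tilde\omega/\ell)^{1/2}\sum_{t:\,k(t)=k}\alpha_i(t/T). \tag{2}
$$

The entries of $Z$ are independent standard normal variables, and $\tilde\omega\to\omega$ is deterministic. The unweighted least-squares statistic is $S=n^{-1/2}X^\top\mathbf 1$, with mean $\mu=(\tilde\omega T)^{1/2}\delta$. Given the volatilities, its coordinates have variance $A_n=n^{-1}\sum_kv_k^2$.

To define a weighted statistic, take one of the functions

$$
w_{\rm I}(x)=\frac H{x^2},\qquad w_{\rm II}(x)=\frac{H}{2A-H}\Big(\frac{2A}{x^2}-1\Big),
$$

both of which satisfy $Ew(v)=1$. Fix a large $K$, and let $\mathcal K=\{k:K^{-1}\le v_k\le K\}$. For $k\in\mathcal K$, put

$$
\zeta_k=w(v_k)-E\{w(v)\mid K^{-1}\le v\le K\}.
$$

Given $\mathcal K$, these variables are i.i.d., bounded and centered. Denote their variance by $\varsigma^2$.

Divide the spells into consecutive groups of between $M$ and $2M$ spells, where $M\to\infty$ slowly. Let $\Pi$ project $\mathbb R^{\mathcal K}$ onto the orthogonal complement of the vectors that are polynomials in $k$ of degree at most $q$ on each group. Extend $\Pi\zeta$ by zero outside $\mathcal K$, and define

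$$
\hat w=\mathbf 1+\Pi\zeta,\qquad \tilde S=n^{-1/2}X^\top\hat w,\qquad \hat c_j=n^{-1}\sum_k\hat w_k^jv_k^2\quad(j=1,2).
$$

Against sparse alternatives we use $\|\tilde S\|_\infty$ with $w=w_{\rm I}$. Against dense alternatives we use

$$
T_{\rm I}=\frac{\|\tilde S\|^2-N\hat c_2-\hat Q}{\hat c_2\sqrt{2N}}\quad(w=w_{\rm I}),\qquad
T_{\rm II}=\frac{S^\top\tilde S-N\hat c_1}{\{N(A_n\hat c_2+\hat c_1^2)\}^{1/2}}\quad(w=w_{\rm II}).
$$

The term $\hat Q$, defined in (8), estimates the squared interpolation error. Appendix A.4 adds two auxiliary rejection rules of small size. When $\kappa$ is large, we use $\|S\|_\infty$ and $\|S\|$ instead.

### 2.2 Related works

For independent observations with a constant location, the spatial-sign sum test has efficiency $A(Ev^{-1})^2$ relative to the mean-based test (Wang, Peng and Li, 2015). Inverse-norm weighting raises this to $e=A/H$ and is optimal among weighted sign tests (Feng, Liu and Ma, 2021). Zhao, Sun and Feng (2026) prove a corresponding within-class optimality result for static factor models with i.i.d. errors. Feng, Ma and Wang (2026) calibrate least-squares tests in the conditional model when the errors follow a linear process. We know of no earlier power bound for persistent volatility with time-varying alphas.

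Several ideas below have precedents. The scale of the interpolation error is that of randomized quadrature (Bakhvalov, 1959), whose noisy version is studied by Blanchet et al. (2023). Robins and Ritov (1997) showed that a rough nuisance function can dictate how observations must be weighted. Our eigenvalue thresholding bound follows Koltchinskii, Lounici and Tsybakov (2011). The auxiliary rules resemble the power enhancement of Fan, Liao and Yao (2015).

### 2.3 Theoretical results

Let $\mathcal H_r$ contain the functions on $[0,1]$ whose derivatives of orders $0,\dots,q$ are bounded by a fixed $C_0>0$, and whose $q$th derivative is Hölder of order $r-q$ with constant $C_0$. We impose the following conditions as $T\to\infty$.

- **(C1)** Every $\alpha_i$ and $\beta_{ij}$ belongs to $\mathcal H_r$, with $r>3/2$ fixed.
- **(C2)** The $f_t$ are i.i.d. from a fixed bounded law with nonsingular covariance.
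- **(C3)** The $v_k$ are i.i.d. from a fixed nondegenerate law with $Ev^2<\infty$ and $Ev^{-2}<\infty$. The $W_{it}$ are i.i.d. $N(0,1)$. The collections $f$, $v$ and $W$ are independent.
- **(C4)** $T^{1/2}\le N\le T^2$ and $T^{1/2}\ll\ell\ll T$.

**Remark 2.1.** The requirement $r>3/2$ is that of Zhao and Wang (2026). For spherical errors, their Condition (C7) implies $N\ll T^2$. Our Condition (C3) allows multivariate $t$ marginals with more than two degrees of freedom, as well as contaminated normal marginals.

For a set $\Theta$ of alternatives satisfying (C1), let $\mathcal P(\Theta)$ be the supremum of the worst-case power on $\Theta$. The supremum runs over all randomized tests with level $\gamma$ at every null point satisfying (C1). For fixed $\Delta>0$, consider

$$
\Theta_2(\Delta)=\{\omega T\|\delta\|^2\ge\Delta\sqrt{2N}\},\qquad
\Theta_\infty(\Delta)=\{\omega T\|\delta\|_\infty^2\ge2\Delta\log N\}.
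$$

**Theorem 1.** *Under Conditions (C1)–(C4), we have $\mathcal P(\Theta_2(\Delta))\to\Phi(\Delta/\sigma^2-z_\gamma)$, where*

$$
\sigma^2=
\begin{cases}
H, & \kappa\ll\sqrt{n/N} & \text{(Phase I)},\\[2pt]
A\sqrt{H/(2A-H)}, & \sqrt{n/N}\,\log T\ll\kappa\ll1 & \text{(Phase II)},\\[2pt]
A, & \kappa\gg\log T & \text{(Phase III)}.
\end{cases}
$$

Least squares attains $\sigma^2=A$, so the three efficiencies are $e$, $\sqrt{2e-1}$ and $1$. The equations $\kappa=\sqrt{n/N}$ and $\kappa=1$ give the critical spell lengths

$$
\ell_1=(T^{4r+1}/N)^{1/(4r+3)},\qquad \ell_2=T^{2r/(2r+1)}.
$$

Under (C4), $T^{5/9}\le\ell_1\le T^{-c}\ell_2$, so all three phases occur.

**Theorem 2.** *Assume Conditions (C1)–(C4). Put $\sigma^2=H$ if $\kappa\to0$, and $\sigma^2=A$ if $\kappa\gg\log T$. In either case, $\mathcal P(\Theta_\infty(\Delta))$ tends to one if $\Delta>\sigma^2$, and to $\gamma$ if $\Delta<\sigma^2$.*

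The two theorems differ for the following reason. Weighting introduces an interpolation error of order $\sqrt\kappa$ in each coordinate of $\tilde S$. A maximum ignores this error when $\kappa\to0$, whereas a sum of squares accumulates it over $N$ assets. In Phase I the accumulated error can be estimated and removed. In Phase II it cannot, but $S^\top\tilde S$ remains usable because $S$ is exactly centered under the null.

**Example 2.1.** For multivariate $t_3$ marginals, $A=3$ and $H=1$. The dense efficiencies are $3$, $\sqrt5\approx2.24$ and $1$. The efficiency of the spatial-sign test for independent observations is $8/\pi\approx2.55$. Hence no valid test reaches that figure in Phase II. For $r=2$ and $N=T$, this phase extends from about $\ell=T^{8/11}$ to $\ell=T^{4/5}$.

**Remark 2.2.** The lower bounds for Phase III remain valid when $Ev^2=\infty$. In that case $\mathcal P(\Theta_\infty(\Delta))\to\gamma$ for every $\Delta$. The detection rate $\sqrt{\log N/T}$ of Zhao and Wang (2026, Theorem 2) is then unattainable by any test.

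The upper bounds rest on the following reduction.

**Proposition 2.1.** *Under Conditions (C1)–(C4), there is a function of the data whose law is within $o(1)$ in total variation of the law of $(v_1,\dots,v_n,X)$ in (2), uniformly over the coefficient functions.*

## 3 The spatial-median test under persistent volatility

We now turn to the CSM test of Zhao and Wang (2026). Take a B-spline basis of fixed order and dimension $L$, with equally spaced knots. Let $P$ project $\mathbb R^T$ onto the span of the centered splines and the products of splines with factors. Let $e_t\in\mathbb R^N$ be the resulting residual vectors, and put $\hat\omega=\mathbf 1^\top(I-P)\mathbf 1/T$.

Their statistic is unchanged by rescaling the diagonal scale matrix. We may therefore write its inverse as $\operatorname{diag}(\pi_i)$ with $\sum_i\pi_i=1$, and set $\|x\|_\pi^2=\sum_i\pi_ix_i^2$. Their estimating equations become

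$$
\theta=\frac{\sum_t e_t/\rho_t}{\sum_t1/\rho_t},\qquad
\frac1{N\pi_i}=\frac1T\sum_t\frac{(e_{ti}-\theta_i)^2}{\rho_t^2},\qquad
\rho_t=\|e_t-\theta\|_\pi>0. \tag{3}
$$

Let $\bar H=1/Ev^{-1}$, and define

$$
s_0^2=\bar H^2-2(1-\omega)\bar H\,Ev+(1-\omega)A .
$$

Let $\hat s^2$ be the same expression with $\hat\omega$ in place of $\omega$ and the empirical law of the $\rho_t$ in place of the law of $v$. The test compares

$$
T_{CSM}=T\max_iN\pi_i\theta_i^2/\hat s^2-2\log N+\log\log N
$$

with a fixed Gumbel quantile.

**Theorem 3.** *Assume (C2) and (C3), with $v$ bounded away from zero and infinity. Let $T\le N\le T^2$, $n\to\infty$ and $n\ll L\le T^{1/2}$. Suppose that every $\alpha_i$ is zero and every $\beta_i$ is constant. Then (3) has a solution with probability tending to one and, uniformly over its solutions,*

$$
\frac{T_{CSM}}{2\log N}\xrightarrow{p}\frac{\omega A}{s_0^2}-1 .
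$$

*If $\omega\ge1/2$, the limit is positive, and the rejection probability tends to one.*

The residuals are orthogonal to the centered splines, and persistent weights are nearly splines. The spatial median therefore behaves like the residual mean. It has the least-squares variance $\omega A$, but is standardized by the smaller value $s_0^2$.

For example, take $r=2$, $N=T$, $L\asymp T^{0.3}$ and $\ell\asymp T^{3/4}$. These values satisfy the growth conditions (C5) of Zhao and Wang (2026). Serial independence, which they state explicitly only in their (C6), therefore cannot be dropped from their Theorem 1. In the same example $\kappa\to0$, so by our Theorem 2 a valid test attains the full sparse gain.

## 4 Conclusion

In model (1), the marginal tails do not determine what a robust test can gain. The gain also depends on how long volatility persists and, for dense alternatives, on the number of assets. We have given the exact limits in each phase. We have not determined the limits at the two transitions, or the cost of adapting to an unknown spell length and error covariance.

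## Appendix

### A.1 Preliminaries

We use the following published facts.

**(F1)** Consider one observation from $N(\vartheta,I_N)$ and tests of $\vartheta=0$ with size at most $\gamma+o(1)$. Under the uniform prior on $\|\vartheta\|^2=d\sqrt{2N}$, the average power is at most $\Phi(d-z_\gamma)+o(1)$. If one uniformly chosen coordinate equals $\sqrt{2d\log N}$ with $d<1$, and the others vanish, it is at most $\gamma+o(1)$ (Ingster and Suslina, 2003).

**(F2)** For $d\le N$, the singular values of a $d\times N$ standard normal matrix lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$. A standard Gaussian element of the symmetric $d\times d$ matrices, under the Frobenius inner product, has norm at most $2\sqrt d$ with probability tending to one as $d\to\infty$ (Davidson and Szarek, 2001).

**(F3)** For $d\le N$, a $d\times N$ matrix with i.i.d. centered entries from a fixed law with finite fourth moment has norm $O_p(\sqrt N)$ (Latała, 2005).

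Put $x_t=(1,f_t^\top)^\top$, $\Omega=Ex_tx_t^\top$ and $h_t=1-b^\top f_t$. Then $Eh_tx_t=(\omega,0,\dots,0)^\top$, $Eh_t^2=\omega$ and $(\Omega^{-1})_{11}=1/\omega$.

Partition the dates into blocks of at least $m=\lceil\log^3T\rceil$ consecutive dates. On each block $\mathcal B$, let $\phi_t$ collect the orthonormal polynomials up to a fixed degree for the uniform measure, starting with the constant $1$. These polynomials are uniformly bounded. Hoeffding's inequality and a union bound give, with probability tending to one,

$$
\max_{\mathcal B}\Big\|\frac1{|\mathcal B|}\sum_{t\in\mathcal B}(x_t\otimes\phi_t)(x_t\otimes\phi_t)^\top-\Omega\otimes I\Big\|\le Cm^{-1/4}. \tag{4}
$$

### A.2 Lower bounds in Theorems 1 and 2

Reveal the volatilities to the test, and restrict attention to $\beta_i=-b\alpha_i$. Divide the returns by $v_{k(t)}$. The data for asset $i$ become $D\alpha_i+W_i\in\mathbb R^T$, where $D=\operatorname{diag}(h_t/v_{k(t)})$ and functions are identified with their values on the grid.

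*Step 1: the priors.* Fix a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. For $g\in\mathbb R^n$, define $(\Psi g)(x)=\sum_kg_k\psi(nx-k+1)$. Its Hölder norm is at most $Cn^r\|g\|_\infty$, and its time average is zero if $g\perp\mathbf 1$. We take

$$
\alpha_i=\delta_i+\Psi g_i,\qquad s^2=c\,n^{-2r}/\log T,
$$

where $g_i$ is centered normal on $\mathbf 1^\perp$ with covariance of norm at most $2s^2$.

For small $c$, a union bound shows that (C1) holds with prior probability tending to one, provided $\|\delta\|_\infty\to0$ in probability. The latter holds for every prior used below. None of these priors depends on $(f,v)$. Note that $Ts^2=cn\kappa/\log T$.

*Step 2: an approximating direction.* Fix $K'$ and let

$$
\chi(x)=1-\frac{x^2\wedge K'}{E(v^2\wedge K')},\qquad u_k=\chi(v_k)-\frac1n\sum_j\chi(v_j),\qquad y=\Psi u .
$$

Then $u\perp\mathbf 1$ and $\|u\|^2\le Cn$. By the law of large numbers,

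$$
\frac{\big(\|D\mathbf 1\|^2,\ \langle D\mathbf 1,Dy\rangle,\ \|Dy\|^2\big)}{\omega T}
\xrightarrow{p}\Big(\frac1H,\ E\frac{\chi(v)}{v^2}\int\psi,\ E\frac{\chi(v)^2}{v^2}\int\psi^2\Big). \tag{5}
$$

Given $\epsilon>0$, choose $K'$ large and $\psi$ close to the indicator of $(0,1)$. The last two limits are then within $\epsilon/2$ of $J=1/H-1/A$. This also holds when $A=\infty$, because $E\{(v^2\wedge K')^2/v^2\}\le E(v^2\wedge K')$.

*Step 3: the constants $H$ and $A$.* First take $g_i=0$. Given $(f,v)$, the data form a Gaussian shift experiment for $\delta$, with information $\|D\mathbf 1\|^2=\omega T\{1/H+o_p(1)\}$ per coordinate. Fact (F1) gives both lower bounds with $\sigma^2=H$.

Next let the $g_i$ be i.i.d. $N(0,s^2\Pi_0)$, where $\Pi_0$ projects onto $\mathbf 1^\perp$. The data for asset $i$ equal

$$
\{\delta_iD(\mathbf 1-y)+W_i\}+D\Psi\{g_i+\delta_iu\}.
$$

Reveal the two vectors in braces. Given $(f,v)$, they are independent Gaussian shifts with total information

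$$
\|D(\mathbf 1-y)\|^2+\|u\|^2/s^2\le\omega T(1/A+2\epsilon)+CT\log T/\kappa,
$$

where the inequality holds with probability tending to one.

If $\kappa\gg\log T$, the data can thus be simulated, up to an event of vanishing probability, from one observation of $N(\{\omega T(1/A+3\epsilon)\}^{1/2}\delta,I_N)$. Apply (F1) and let $\epsilon\to0$. This proves both bounds in Phase III, and Remark 2.2.

*Step 4: Phase II.* Let $\Xi$ be a standard Gaussian element of the space of symmetric matrices that annihilate $\mathbf 1$, and put

$$
\Gamma=s^2\{\Pi_0+\Xi/(4\sqrt n)\}.
$$

By (F2), $0\preceq\Gamma\preceq2s^2I$ with probability tending to one. Given $\Gamma$, draw the $g_i$ independently from $N(0,\Gamma_+)$. Under the null put $\delta=0$. Under the alternative draw the $\delta_i$ independently from $N(0,\tau)$, where

$$
\tau=\Delta'\sqrt{2/N}/(\omega T),\qquad\Delta'>\Delta .
$$

The alternative prior gives $\Theta_2(\Delta)$ probability tending to one.

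Given $(f,v)$, modify the null mixture by replacing $\Gamma$ with $\Gamma+\tau uu^\top$. This shifts $\Xi$ by a matrix of Frobenius norm

$$
4\sqrt n\,\tau\|u\|^2/s^2\le C\sqrt{n/N}\,\log T/\kappa\to0 .
$$

The null mixture therefore changes by $o(1)$ in total variation.

Given $(f,v)$ and $\Gamma\succeq0$, the assets are i.i.d. centered normal vectors with covariance

$$
I+\tau a_ja_j^\top+D\Psi\Gamma\Psi^\top D .
$$

Here $a_0=Dy$ under the modified null, and $a_1=D\mathbf 1$ under the alternative. The last term can be produced by adding the same noise under both hypotheses, so removing it can only help the test.

It remains to distinguish $N$ draws from $N(0,I+\tau a_0a_0^\top)$ and from $N(0,I+\tau a_1a_1^\top)$. These covariances are $O_p(N^{-1/2})$ perturbations of the identity on a space of dimension at most two. A second-order expansion shows that the log likelihood ratio converges under the null to $N(-d^2/2,d^2)$, where $d^2$ is the limit in probability of

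$$
\frac{N\tau^2}2\|a_1a_1^\top-a_0a_0^\top\|_F^2
=\frac{\Delta'^2}{(\omega T)^2}\big(\|a_1\|^4-2\langle a_1,a_0\rangle^2+\|a_0\|^4\big).
$$

By (5), $d^2=\Delta'^2\{H^{-2}-J^2+O(\epsilon)\}$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(d-z_\gamma)$. Finally,

$$
H^{-2}-J^2=(2A-H)/(A^2H).
$$

Let $\epsilon\to0$ and $\Delta'\downarrow\Delta$. ∎

### A.3 Proof of Proposition 2.1

Divide every spell in the same way into blocks of between $m$ and $2m$ dates. On each block, replace each coefficient function by its least-squares polynomial of degree $q$. This preserves the block sums of $\alpha_i$. The Kullback–Leibler divergence caused by the replacement is at most

$$
CNT(m/T)^{2r}Ev^{-2}\le Cm^{2r}T^{3-2r}\to0 .
$$

We may therefore assume that the coefficients are polynomials on each block.

Work on the event (4), and regress each asset on $x_t\otimes\phi_t$ within each block. Summing the fitted alphas over spell $k$ gives an unbiased normal estimator of the spell sum of $\alpha_i$. Its conditional variance is $v_k^2\ell\omega^{-1}\{1+O(m^{-1/4})\}$, and its ratio to $v_k^2$ is a known function of the factors. Put $\tilde\omega=\omega(1-m^{-1/5})$.

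In an orthonormal basis, the residuals of an asset in spell $k$ are $d+1$ independent $N(0,v_k^2)$ variables, where $d\sim\ell$. They are conditionally independent of the estimator. Add a known multiple of one of them to the estimator, raising its variance to exactly $v_k^2\ell/\tilde\omega$. Multiplication by $(\tilde\omega/\ell)^{1/2}$ now gives $X$ as in (2). The other residuals give

$$
\hat v_k^2=v_k^2\chi^2_{Nd}/(Nd),
$$

where the chi-square variables are independent of each other and of $(v,Z)$.

Apply to $\hat v_k$ the monotone quantile transformation that gives it the law of $v$, and call the result $\tilde v_k$. The monotone coupling minimizes mean squared distance, so

$$
E\log^2(\tilde v_k/\hat v_k)\le E\log^2(v_k/\hat v_k)\le C/(Nd).
$$

Hence $E\log^2(\tilde v_k/v_k)\le C/(Nd)$.

Given $(v,\tilde v)$, the Hellinger affinity between the laws of $a+\operatorname{diag}(v_k)Z$ and $a+\operatorname{diag}(\tilde v_k)Z$ is

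$$
\prod_k\{\cosh\log(\tilde v_k/v_k)\}^{-N/2}\ge1-\frac N4\sum_k\log^2(\tilde v_k/v_k).
$$

The subtracted term has expectation $O(n/d)=O(T/\ell^2)=o(1)$. Thus $(\tilde v,X)$ has the required law up to $o(1)$. ∎

### A.4 Upper bounds in Theorems 1 and 2

By Proposition 2.1 we work in (2). We argue along arbitrary parameter sequences, which gives uniformity. A test of size at most $\gamma+\epsilon$ can be reduced to level $\gamma$ by randomization, at a cost of at most $\epsilon/\gamma$ in power.

Write $S=\mu+\xi$. Given $v$, we have $\xi\sim N(0,A_nI_N)$, and $A_n\to A$ in probability. The chi-square and maximum tests based on $S$ therefore attain $\sigma^2=A$. This settles Phase III. Assume from now on that $\kappa\to0$. Condition (C4) gives $n\le N$.

*Step 1: the interpolation error.* Choose $M\to\infty$, with $M\le n$, so slowly that $\bar\kappa=M^{2r}\kappa\to0$. In Phase I, require also that $\bar\kappa\sqrt{N/n}\to0$.

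Let $g=\Pi a_{\mathcal K}$, where the subscript selects rows. This matrix is deterministic given $\mathcal K$. On a group of spells, $\alpha_i$ is within $C(M/n)^r$ of a polynomial of degree $q$, and the spell sums of that polynomial form a polynomial in $k$ of degree at most $q$. Each column of $g$ therefore has squared norm at most $Cn\bar\kappa$.

We have

$$
\tilde S=\mu+B+\tilde\xi,\qquad B=n^{-1/2}g^\top\zeta .
$$

Given $v$, the pairs $(\xi_i,\tilde\xi_i)$ are i.i.d. centered normal, with variances $A_n,\hat c_2$ and covariance $\hat c_1$. Put $\Lambda=\|g\mu\|^2/(nN)$. Hoeffding's inequality and a variance calculation, both conditional on $\mathcal K$, give

$$
\|B\|_\infty=o_p(\sqrt{\log N}),\qquad \|B\|^2=o_p(N),\qquad E\{(\mu^\top B)^2\mid\mathcal K\}=\varsigma^2N\Lambda. \tag{6}
$$

The rank of $I-\Pi$ is $O(n/M)$, so $\|\zeta-\Pi\zeta\|^2=o_p(n)$. Since $v_k\le K$ on $\mathcal K$, each $\hat c_j$ converges in probability to a constant $c_j$. As $K\to\infty$, these constants tend to $E\{w(v)^jv^2\}$. Direct calculation gives, in this limit,

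$$
c_2\to H\quad\text{for }w_{\rm I},\qquad
\frac{Ac_2+c_1^2}2\to\frac{A^2H}{2A-H}\quad\text{for }w_{\rm II}. \tag{7}
$$

For $w_{\rm II}$, the separate limits of $c_1$ and $c_2$ are $AH/(2A-H)$ and $AH(4A-3H)/(2A-H)^2$.

*Step 2: sparse alternatives.* Use $w_{\rm I}$, and reject when $\|\tilde S\|_\infty^2>2(c_2+\epsilon)\log N$. By (6), the size tends to zero, and the power tends to one if $\Delta>c_2+\epsilon$. Together with (7), this completes Theorem 2.

*Step 3: estimating $\|B\|^2$ in Phase I.* For each $k\in\mathcal K$, add independent normal noise of variance $K^2-v_k^2$ to row $k$ of $X$, and then apply $\Pi$. The result is

$$
X'=g+K\Pi Z',
$$

where, given $\mathcal K$, the matrix $Z'$ is standard normal and independent of $\zeta$. Put $\lambda=8K^2\sqrt{nN}$, and define

$$
\tilde G=X'X'^\top-NK^2\Pi,\qquad \hat G=(\tilde G-\lambda I)_+,\qquad
\hat Q=\frac{\zeta^\top\hat G\zeta+\varsigma^2\operatorname{tr}(\tilde G-\hat G)}n. \tag{8}
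$$

Let $G=gg^\top$, so that $\operatorname{tr}G\le CnN\bar\kappa$. Then $\tilde G=G+E_1+E_2$, with

$$
E_1=K(gZ'^\top\Pi+\Pi Z'g^\top),\qquad E_2=K^2\Pi(Z'Z'^\top-NI)\Pi .
$$

We have $\|E_1\|_F^2=O_p(n\operatorname{tr}G)=o_p(n^2N)$. By (F2), $\|E_2\|\le\lambda$ with probability tending to one.

On this event, let $G_0=(G+E_2-\lambda I)_+$. The variational inequality for a convex projection, together with $0\preceq\lambda I-E_2\preceq2\lambda I$ and $G_0\succeq0$, gives

$$
\|G-G_0\|_F^2\le\langle\lambda I-E_2,\,G-G_0\rangle\le2\lambda\operatorname{tr}G\le Cn^2N\,\bar\kappa\sqrt{N/n}=o(n^2N).
$$

Projections are contractions, so $\|\hat G-G_0\|_F\le\|E_1\|_F$. Hence $\|\hat G-G\|_F=o_p(n\sqrt N)$. Now

$$
n(\hat Q-\|B\|^2)=\{\zeta^\top(\hat G-G)\zeta-\varsigma^2\operatorname{tr}(\hat G-G)\}+\varsigma^2\operatorname{tr}(E_1+E_2).
$$

Given $(\mathcal K,Z')$, the term in braces is centered, with variance at most $C\|\hat G-G\|_F^2$. The last term is $O_p(\sqrt{nN})$. Therefore $\hat Q-\|B\|^2=o_p(\sqrt N)$.

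*Step 4: expansions.* Suppose $\|\mu\|^2=O(\sqrt N)$. By (6), the inner products of $\mu$ and $B$ with $\xi$ and $\tilde\xi$ are $o_p(\sqrt N)$. In Phases I and II respectively, we obtain

$$
T_{\rm I}=\frac{\|\mu\|^2+2\mu^\top B}{\hat c_2\sqrt{2N}}+\mathcal N+o_p(1),\qquad
T_{\rm II}=\frac{\|\mu\|^2+\mu^\top B}{\{N(A_n\hat c_2+\hat c_1^2)\}^{1/2}}+\mathcal N+o_p(1). \tag{9}
$$

Here $\mathcal N$ is the standardized version of $\|\tilde\xi\|^2$ or $\xi^\top\tilde\xi$. Given $v$, it is asymptotically standard normal.

*Step 5: detecting a large cross term.* The term $\mu^\top B$ could cancel the signal in (9). We show that it can be large only when another test rejects.

Let $\nu=(v_k^2)_{k\le n}$ and $\tilde X=X-\nu S^\top/(\sqrt nA_n)$. Given $v$, the matrix $\tilde X$ is independent of $S$. Put $U=\Pi\tilde X_{\mathcal K}S/\|S\|$. Given $(v,S)$, this vector is normal, with mean and covariance

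$$
\bar U=\frac{gS}{\|S\|}-\frac{\Pi\nu_{\mathcal K}}{\sqrt nA_n}\,\frac{\mu^\top S}{\|S\|},\qquad
\Sigma_U=\Pi\Big\{\operatorname{diag}(\nu_{\mathcal K})-\frac{\nu_{\mathcal K}\nu_{\mathcal K}^\top}{nA_n}\Big\}\Pi\preceq K^2I .
$$

If $\|\mu\|^2=O(\sqrt N)$, then $\|S\|^2/N\to A$ in probability and $\mu^\top S=O_p(\sqrt N)$. The second term of $\bar U$ thus has norm $O_p(1)$. Moreover, $\|g\xi\|^2=o_p(nN)$ and

$$
\|U\|^2-\operatorname{tr}\Sigma_U=\|\bar U\|^2+O_p(\|\bar U\|+\sqrt n).
$$

It follows that

$$
T_0:=(\|U\|^2-\operatorname{tr}\Sigma_U)/n=\{1+o_p(1)\}\Lambda/A+o_p(1). \tag{10}
$$

*Step 6: the dense test.* Let $T_*$ be $T_{\rm I}$ or $T_{\rm II}$, according to the phase. Reject if

$$
T_*>z_\gamma,\qquad\text{or}\qquad T_0>\epsilon,\qquad\text{or}\qquad\|S\|^2-NA_n>\sqrt N/\epsilon .
$$

Under the null, $\mu=0$ and $\Lambda=0$. By (9), (10) and Chebyshev's inequality, the size is at most $\gamma+O(\epsilon^2)+o(1)$.

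Under an alternative with $\|\mu\|^2\ge2\sqrt N/\epsilon$, the third rule rejects with probability $1-O(\epsilon^2)-o(1)$. For all other alternatives, (9) and (10) apply.

On $\{\Lambda>2A\epsilon\}$, the second rule rejects outside an event of vanishing probability. On the complement, (6) gives $|\mu^\top B|\le\epsilon^{1/4}\sqrt N$ outside an event of probability $O(\epsilon^{1/2})$.

Alternatives in $\Theta_2(\Delta)$ satisfy $\|\mu\|^2\ge\{1+o(1)\}\Delta\sqrt{2N}$. The power is therefore at least

$$
\Phi(\Delta/\sigma_K^2-z_\gamma)-O(\epsilon^{1/4})-o(1),
$$

where $\sigma_K^2=c_2$ in Phase I and $\sigma_K^2=\{(Ac_2+c_1^2)/2\}^{1/2}$ in Phase II. Let $\epsilon\to0$, then $K\to\infty$, and use (7). ∎

### A.5 Proof of Theorem 3

In this proof, write $v_t$ for $v_{k(t)}$ and regard $v$ as a vector in $\mathbb R^T$. Let $V=\operatorname{diag}(v_t)$ and $\varepsilon=VW$, a $T\times N$ matrix. The residual matrix is $R=(I-P)\varepsilon$, with rows $e_t^\top$.

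*Step 1: the design.* Apply (4) on the knot intervals. The range of $P$ consists of piecewise polynomial combinations of $x_t$, so $\max_tP_{tt}\le CL/T$ with probability tending to one.

Every vector in this range has the form $y_t=x_t^\top s(t/T)$, where the first component of $s$ sums to zero. Hence

$$
h^\top y=\sum_t(h_tx_t-Eh_tx_t)^\top s(t/T).
$$

By (4), this is $o_p(\sqrt T)\|y\|$, uniformly in $y$. Thus $\|Ph\|^2=o_p(T)$. Since $\mathbf 1-h$ lies in the range of $P$, we obtain $\|(I-P)\mathbf 1-h\|^2=o_p(T)$ and $\hat\omega\to\omega$ in probability.

Let $\varpi_t=v_t^{-1}/(T^{-1}\sum_sv_s^{-1})$. The vector $\varpi-\mathbf 1$ is centered and bounded, and it has at most $n$ jumps. Form a spline whose B-spline coefficients are values of $\varpi-\mathbf 1$ on the corresponding supports. This spline is bounded and agrees with $\varpi-\mathbf 1$ except at $O(nT/L)$ dates. Centering it does not increase the approximation error. Therefore $\|(I-P)(\varpi-\mathbf 1)\|^2=o(T)$, and

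$$
T^{-1}\|V(I-P)\varpi\|^2=T^{-1}\sum_tv_t^2h_t^2+o_p(1)\xrightarrow{p}\omega A. \tag{11}
$$

*Step 2: bounds valid for every solution.* Given $(f,v)$, the columns of $R$ are i.i.d. normal with bounded covariance. Standard tail bounds and (F2) show that the following hold with probability tending to one.

- (a) We have $\|\varepsilon\|\le C\sqrt N$, $\max_{t,i}e_{ti}^2\le C\log T$ and $\max_tN^{-1}\sum_ie_{ti}^4\le C$.
- (b) Uniformly in $i$, $T^{-1}\sum_te_{ti}^2/v_t^2\to1$ and $T^{-1}\sum_te_{ti}\to0$. Uniformly in $t$, $N^{-1}\sum_ie_{ti}^2-v_t^2\to0$.
- (c) For each fixed $\epsilon>0$ there is a $c>0$ such that every vector $e_t$, and every difference $e_t-e_s$ with $s\ne t$, has at most $\epsilon N$ coordinates of absolute value below $c$.

For (b), the columns of $P\varepsilon$ have squared norms $O_p(L+\log N)$ uniformly. For (c), the leverage bound keeps the coordinate variances away from zero.

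Take any solution of (3), and let $\bar\pi=N\max_i\pi_i$. By Cauchy–Schwarz and (a), $\|e_t\|_\pi^2\le C\sqrt{\bar\pi}$. Since $\theta$ is a convex combination of the $e_t$, also $\rho_t^2\le C\sqrt{\bar\pi}$. By (b), every column of $R$ has sample variance at least $c$. The second equation in (3) then gives $1/\bar\pi\ge c/\sqrt{\bar\pi}$. Thus $\bar\pi\le C$ and $\rho_t\le C$.

It now follows from (c) that $\|e_t\|_\pi\ge c$ and $\|e_t-e_s\|_\pi\ge c$. So $\rho_t\ge c/2$ for all dates except possibly one, say $t_0$. The first equation in (3) gives

$$
\Big\|\sum_{t\ne t_0}(e_t-\theta)/\rho_t\Big\|_\pi=1 .
$$

By (a), $\|\sum_{t\ne t_0}e_t/\rho_t\|_\pi\le C\sqrt T$. Therefore $\|\theta\|_\pi\le C/\sqrt T$, and all the $\rho_t$ are bounded away from zero.

*Step 3: the radii.* Apply (F3) to the matrix with entries $W_{ti}^2-1$. Since $\|\pi\|^2\le C/N$, we get

$$
\sum_t(\|\varepsilon_t\|_\pi^2-v_t^2)^2=O_p(1).
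$$

Let $G=\varepsilon\operatorname{diag}(\pi)\varepsilon^\top$, whose norm is bounded by (a). Then

$$
\|e_t\|_\pi^2-\|\varepsilon_t\|_\pi^2=(PGP)_{tt}-2(GP)_{tt}.
$$

We have $(PGP)_{tt}\le CL/T$ and

$$
\sum_t(GP)_{tt}^2\le\max_tP_{tt}\,\|PG\|_F^2\le CL^2/T\le C .
$$

Together with $\|\theta\|_\pi\le C/\sqrt T$, this yields $\|\rho-v\|=O_p(1)$, uniformly over solutions.

*Step 4: the statistic.* By Step 3, Cauchy–Schwarz and (b), uniformly in $i$,

$$
\sqrt T\theta_i=\{1+o_p(1)\}\,T^{-1/2}\sum_t\varpi_te_{ti}+O_p(1).
$$

Given $(f,v)$, the normalized sums on the right are i.i.d. centered normal, with the variance in (11). Hence $T\|\theta\|_\infty^2/(2\log N)\to\omega A$ in probability.

Next, $T^{-1}\sum_t|\rho_t^{-2}-v_t^{-2}|=O_p(T^{-1/2})$. With (a), (b) and (3), this gives $N\pi_i\to1$ uniformly in $i$. Step 3 also gives $\hat s^2\to s_0^2$. This proves the stated limit.

The identity

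$$
\omega A-s_0^2=(2\omega-1)(A-\bar H^2)+2(1-\omega)\bar H(Ev-\bar H)
$$

shows that the limit is positive for $\omega\ge1/2$, because $\bar H<Ev<\sqrt A$.

*Step 5: existence.* Consider the compact convex set

$$
\{\rho:\ \|\rho-v\|\le T^{1/4},\ \ v_t/2\le\rho_t\le2v_t\ \text{for all }t\}.
$$

For $\rho$ in this set, define $\theta$ by the first equation in (3). Define $\pi$ by the second equation, rescaled to sum to one, and put $\rho_t'=\|e_t-\theta\|_\pi$.

Uniformly over the set, the calculations of Step 4 give $\|\theta\|_\infty=o_p(1)$ and $N\pi_i\to1$. Then (b) gives $\rho'_t/v_t\to1$ uniformly in $t$. Also, (a) gives $\|\theta\|_\pi\le C/\sqrt T$, so Step 3 gives $\|\rho'-v\|=O_p(1)$.

With probability tending to one, $\rho\mapsto\rho'$ is thus a continuous map of the set into itself, and Brouwer's theorem gives a fixed point. At that point, $\pi_iT^{-1}\sum_t(e_{ti}-\theta_i)^2/\rho_t^2$ does not depend on $i$, and its sum over $i$ equals one. Hence (3) holds. ∎
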